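# The cost of verifying an approximate projection to the semidefinite cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goulart, Nakatsukasa and Rontsis bounded the error of a Rayleigh–Ritz projection to the semidefinite cone by two terms, neither involving a spectral gap. The first is the residual, which is known. The second measures the positive eigenvalues that were missed, and has to be estimated. We show that no cheaply computable bound can replace theirs. Let $A$ be a real symmetric $n\times n$ matrix with $\|A\|_2\le1$, accessible only through exact matrix-vector products. Given at most $n/2$ nonnegative Ritz pairs with a small residual, telling a Frobenius error $\epsilon\le 1$ from an error $\epsilon/2$ takes $\min\{n,\,n^{5/12}\epsilon^{-1/2}\}$ products, up to a factor $O(\log^2n)$. Telling it from no error at all takes $\min\{n,\,n^{1/4}\epsilon^{-1/2}\}$, up to the same factor, and we also treat all cases in between. The lower bounds hold for every adaptive randomized algorithm, even when the residual is zero. The upper bounds are attained by a Lanczos quadrature bound.

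*Keywords:* positive semidefinite cone, projection, a posteriori error bound, matrix-vector complexity, circular orthogonal ensemble

*MSC:* 65F15, 68Q17, 60B20, 90C22

## 1. Introduction

First-order methods for semidefinite programming spend much of their time projecting symmetric matrices to the positive semidefinite cone. For a large matrix $A$, it is attractive to replace the projection $\Pi_+(A)$ by an approximation built from a few Ritz pairs. The error must then be controlled so that the outer iteration still converges [21].

Let $\widehat V$ be an $n\times k$ orthonormal matrix with $\widehat\Lambda:=\widehat V^TA\widehat V\succeq0$, and write
$$
R:=A\widehat V-\widehat V\widehat\Lambda,\qquad D:=\widehat V_\perp^TA\widehat V_\perp,\qquad D_+:=\Pi_+(D),\qquad \mathrm{err}:=\|\widehat V\widehat\Lambda\widehat V^T-\Pi_+(A)\|_F .
$$
Goulart, Nakatsukasa and Rontsis [15, Corollary 2.1] proved the gap-independent bound
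$$
\mathrm{err}^2\le 2\|R\|_F^2+\|D_+\|_F^2. \tag{1}
$$
The eigensolver supplies $R$, but not $D_+$. The suggestion in [15] is to bound $\|D_+\|_F$ through Lanczos estimates of the largest eigenvalues of $D$. The simplest bound of this kind is
$$
\|D_+\|_F\le\sqrt{n-k}\,\max\{\lambda_{\max}(D),0\}. \tag{2}
$$

The bound (2) has two drawbacks. To certify an error $\epsilon$ when $\|A\|_2\le1$, it needs $\lambda_{\max}(D)$ to accuracy $\epsilon/\sqrt n$, for which the standard guarantee [17] asks for $O(\epsilon^{-1/2}n^{1/4}\log n)$ Lanczos steps. Moreover, (2) can overestimate by a factor $\sqrt{n-k}$. One might hope for a better error bound that is both tight and computable at a cost nearly independent of $n$.

We show that there is no such bound. Suppose that $A$ is accessed only through products, $\|A\|_2\le1$, $k\le n/2$ and $\|R\|_F\le\epsilon/4\le 1/4$. Our main result is that for $K\ge2$, the number of products needed to distinguish $\mathrm{err}\le\epsilon/K$ from $\mathrm{err}\ge\epsilon$ is
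$$
M:=\min\{n,M_*\},\qquad M_*:=\frac1{\sqrt\epsilon}\max\Big\{n^{1/4},\ \frac{n^{5/12}}{K^{1/3}}\Big\}, \tag{3}
$$
up to a factor $O(\log^2n)$. Thus the $n^{1/4}$ in the cost of (2) is unavoidable, and a bound that is tight to a constant factor costs $n^{5/12}$.

The exponent can be understood informally as follows. An error $\epsilon$ can be spread over a constant fraction of the eigenvalues, each of size $\delta\approx\epsilon/\sqrt n$. If the spectrum of $D$ fills $[-1,t]$, then polynomials of degree $m$ resolve distances $\sqrt t/m$ near the origin, so detecting these eigenvalues takes $\sqrt t/\delta$ products. One can instead first deflate the eigenvalues of size $t$, at about $t^{-1/2}$ products each. But an acceptable matrix can have $(\epsilon/Kt)^2$ of them. The value of $t$ that balances the two costs gives (3).

Several related problems have been studied. Needell, Swartworth and Woodruff [20] determine, up to a logarithm, the cost of distinguishing a semidefinite matrix from one with a single large eigenvalue of the wrong sign. Their cost depends at most logarithmically on $n$, and their lower bound rests on the Wishart argument of [7]. Testing in Frobenius distance is studied in [3] for queries to entries. Bounds on the distance to the cone from a few moments are given in [10]. Certification of low-rank approximations, where the error matrix can be applied to vectors, is treated in [18]. For the present problem we know of no earlier lower bound that grows polynomially in $n$ at fixed $\epsilon$.

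Our upper bound combines two known ideas: a posteriori bounds for stochastic Lanczos quadrature [8, 14], and implicit deflation by polynomials [2, 5, 20]. For lower bounds, the closest technique is to reduce adaptive algorithms to block Krylov methods and then match moments [9, 11, 19]. That reduction needs $m^2<n$ for $m$ products, and the resulting theorem on spectral sums in [11, Theorem 2.4] assumes $n\gtrsim m^6$. Here $m$ ranges from about $n^{1/4}$ almost to $n$, so we use a different argument. We hide eigenvalues among those of a small circular ensemble, for which the likelihood of everything an adaptive algorithm sees can be computed exactly.

*Notation.* $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, and $\Pi_+$ replaces the negative eigenvalues of its argument by zero. The matrix $[\widehat V\ \widehat V_\perp]$ is orthogonal. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $T_j$ for the Chebyshev polynomial of degree $j$, and $\log$ for the natural logarithm. For $0<t\le1$, the affine map from $[-1,t]$ onto $[-1,1]$ is
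$$
\ell_t(x):=\frac{2x+1-t}{1+t}.
$$

## 2. Main result for the cost of verification

An *input* is a matrix $A\in\mathbb S^n$ with $\|A\|_2\le1$, together with an $n\times k$ orthonormal $\widehat V$ such that $\widehat\Lambda\succeq0$. An algorithm is given $\widehat V$, $\widehat\Lambda$ and $R$, and may request products $Av$. It may choose each $v$ at random and in the light of earlier answers. Arithmetic is exact, and the cost is the largest number of products requested.

An *$(\epsilon,K)$-verifier* is an algorithm which, on every input with $\|R\|_F\le\epsilon/4$,

- accepts with probability at least $2/3$ if $\mathrm{err}\le\epsilon/K$, and
- rejects with probability at least $2/3$ if $\mathrm{err}\ge\epsilon$.

For $K=\infty$, only exact projections have to be accepted.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $0\le k\le n/2$, $0<\epsilon\le1$ and $2\le K\le\infty$, and define $M$ by (3). Then:*

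*(i) there is an $(\epsilon,K)$-verifier of cost at most $CM$;*

*(ii) every $(\epsilon,K)$-verifier has cost at least $cM/\log^2n$, even if it need only be correct on inputs with $R=0$.*

Part (i) is proved in Section 3, and part (ii) in Sections 4 and 5. Part (ii) limits every conceivable replacement for (1).

**Corollary 2.1.** *Let $c_1=c/2$, $n\ge2$, $k\le n/2$ and $1\le m\le c_1n/\log^2n$. Suppose that an algorithm of cost $m$ returns a number $\beta$, and that on every input $\beta\ge\mathrm{err}$ with probability at least $2/3$. Then there is an input with $R=0$ and $\mathrm{err}=0$ on which, with probability greater than $1/3$,*
$$
\beta\ \ge\ \min\Big\{1,\ \frac{c_1^2\sqrt n}{m^2\log^4n}\Big\}.
$$

**Proof:** Let $\epsilon$ be the right-hand side and let $K=\infty$. Then $cM/\log^2n\ge2m$, so accepting when $\beta<\epsilon$ does not give a verifier on the inputs with $R=0$. This rule does meet the rejection requirement, so it violates the acceptance requirement. $\square$

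The term $D_+$ is therefore not an artefact of the proof of (1). In fact, once the residual is small, it is essentially the whole error.

**Lemma 2.1.** *For every input, $\|D_+\|_F\le\mathrm{err}$, with equality if $R=0$.*

**Proof:** The matrix $\widehat V_\perp^T\Pi_+(A)\widehat V_\perp$ is positive semidefinite and dominates $D$. By Weyl's monotonicity theorem, its Frobenius norm is at least $\|D_+\|_F$. It is also a compression of $\Pi_+(A)-\widehat V\widehat\Lambda\widehat V^T$, so its norm is at most $\mathrm{err}$. Equality for $R=0$ follows from (1). $\square$

## 3. Bounding $\|D_+\|_F$

Put $B:=(I-\widehat V\widehat V^T)A(I-\widehat V\widehat V^T)$ and $a:=\|\Pi_+(B)\|_F=\|D_+\|_F$. Then $\|B\|_2\le1$, and a product with $B$ costs one product with $A$.

Draw $g\sim\mathcal N(0,I_n)$ and run $m$ Lanczos steps on $B$, starting from $b:=Bg$ and stopping early in case of breakdown. From the resulting tridiagonal matrix $J$, compute
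$$
\sigma:=\|b\|_2^2\;e_1^T\mathbf 1_{(0,\infty)}(J)\,e_1,\qquad 
\rho:=\|b\|_2\min_{\deg p<m,\ p(0)=1}\|p(J)e_1\|_2 .
$$
Both are zero if $b=0$. This takes at most $m+1$ products. The number $\rho$ is the MINRES residual norm for the system $Bx=b$.

**Theorem 3.1.** *For $m\ge2$,*
$$
\big|\,\sigma-\|\Pi_+(B)g\|_2^2\,\big|\le\rho^2 \tag{4}
$$
*for every $g$, and*
$$
(\mathbb E\rho^2)^{1/2}\le24\sqrt n\,\big(m^{-2}+a^{2/5}m^{-6/5}\big). \tag{5}
$$

**Proof:** Let $(\lambda_i,v_i)$ be the eigenpairs of $B$, and let $\nu$ be the measure with mass $(v_i^Tb)^2=\lambda_i^2(v_i^Tg)^2$ at $\lambda_i$. Define $\nu'$ in the same way from $J$ and $\|b\|_2e_1$. Then $\nu((0,\infty))=\|\Pi_+(B)g\|_2^2$ and $\nu'((0,\infty))=\sigma$. The two measures have the same moments up to order $2m-1$ [14].

The Chebyshev–Markov–Stieltjes inequalities [1, §2.5] imply that positive measures with the same moments up to order $2m-2$ satisfy
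$$
|\nu((0,\infty))-\nu'((0,\infty))|\le\min_{\deg p<m,\ p(0)=1}\int p^2\,d\nu .
$$
The right-hand side is $\rho^2$, which proves (4). It also follows that for any fixed $p$ with $\deg p<m$ and $p(0)=1$,
$$
\mathbb E\rho^2\le\mathbb E\|p(B)Bg\|_2^2=\sum_i\lambda_i^2p(\lambda_i)^2. \tag{6}
$$

To construct $p$, take an integer $h\ge1$ and an odd integer $l\ge1$, and let $t=\tan^2(\pi/4h)$. Then
$$
\frac{\pi}{4h}\le\sqrt t\le\frac1h,\qquad \ell_t(0)=\cos\frac{\pi}{2h},\qquad \sin\frac\pi{2h}=\frac{2\sqrt t}{1+t}.
$$
The polynomial $w=T_h\circ\ell_t$ vanishes at $0$, is bounded by $1$ in absolute value on $[-1,t]$, and exceeds $1$ on $(t,\infty)$. The polynomial $T_{hl}\circ\ell_t$ also vanishes at $0$, where its derivative is $\pm hl/\sqrt t$. With the same sign, define
$$
p(x):=\pm\frac{\sqrt t\;T_{hl}(\ell_t(x))}{hl\,x}\prod_{i:\ \lambda_i>t}\Big(1-\frac{w(x)^2}{w(\lambda_i)^2}\Big).
$$
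Then $p(0)=1$, and $p$ vanishes at the eigenvalues above $t$. On $[-1,t]$, each factor of the product lies in $[0,1]$. Hence
$$
|\lambda_ip(\lambda_i)|\le\frac{\sqrt t}{hl}\le\frac1{h^2l}\qquad\text{for all }i. \tag{7}
$$
If $j$ eigenvalues exceed $t$, then $\deg p=hl-1+2hj$. We have $j\le a^2/t^2\le3a^2h^4$, and $j=0$ if $h=1$.

Now let $h_*=\min\{m/2,(m/12a^2)^{1/5}\}$ and $h=\max\{1,\lfloor h_*\rfloor\}$, and let $l$ be the largest odd integer not exceeding $m/2h$. Then $hl\le m/2$ and $2hj\le m/2$, so $\deg p<m$. Since $l\ge m/6h$ and $h\ge h_*/2$,
$$
\frac1{h^2l}\le\frac{12}{h_*m}\le24\big(m^{-2}+a^{2/5}m^{-6/5}\big).
$$
Together with (6) and (7), this gives (5). $\square$

Averaging turns (1) into a fully computable bound.

**Corollary 3.1.** *Let $S$ be the average of $\sigma+\rho^2$ over $48$ independent runs with $m\ge2$. For every input, with probability at least $5/6$,*
$$
\mathrm{err}^2\le2\|R\|_F^2+2S. \tag{8}
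$$

**Proof:** Let $Y$ and $Y'$ be the averages of $\|\Pi_+(B)g\|_2^2$ and of $\rho^2$ over the runs. By (4),
$$
Y\le S\le Y+2Y'. \tag{9}
$$
The variable $Y$ has mean $a^2$ and variance at most $2a^4/48$. By Chebyshev's inequality,
$$
\mathbb P\big(a^2/2\le Y\le3a^2/2\big)\ge5/6. \tag{10}
$$
On this event $a^2\le2S$, and (8) follows from (1). $\square$

When $R=0$ and $\mathrm{err}=0$, the bound on $\mathrm{err}$ given by (8) has root mean square $O(\sqrt n/m^2)$. This matches Corollary 2.1 up to logarithms.

**Proof of Theorem 2.1(i):** With $n$ products one can read all of $A$, so it suffices to give a verifier of cost $O(M_*)$. Take $m=\lceil243M_*\rceil$, and accept if the right-hand side of (8) is less than $\epsilon^2$. By Corollary 3.1, an input with $\mathrm{err}\ge\epsilon$ is rejected with probability at least $5/6$.

Suppose that $\mathrm{err}\le\epsilon/K$. Then $a\le\epsilon/K\le\epsilon/2$ by Lemma 2.1. By (3), both $\sqrt n\,M_*^{-2}$ and $\sqrt n\,a^{2/5}M_*^{-6/5}$ are at most $\epsilon$. Since $243^{6/5}=729$, (5) gives
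$$
\mathbb E\rho^2\le(48\epsilon/729)^2\le\epsilon^2/192 .
$$
By Markov's inequality, $4Y'<\epsilon^2/8$ with probability at least $5/6$. Using (9) and (10), with probability at least $2/3$ we have
$$
2\|R\|_F^2+2S<\tfrac18\epsilon^2+\tfrac34\epsilon^2+\tfrac18\epsilon^2=\epsilon^2.\qquad\square
$$

## 4. Hiding eigenvalues from an adaptive algorithm

The idea of this section is to place one eigenvalue $x$ among $N$ random ones. We show that the acceptance probability of any algorithm using far fewer than $N$ products is then almost a polynomial of low degree in $x$. This is an analogue of the polynomial method for quantum queries [4].

The random eigenvalues come from the circular orthogonal ensemble $\mathrm{COE}(d)$. This is the law of $U=QQ^T$, where $Q$ is a Haar-distributed $d\times d$ unitary matrix. We use two known facts.

First [12, 13], $U$ is distributed as $O\operatorname{diag}(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_d})O^T$, where $O$ is Haar orthogonal and independent of the angles. With respect to $\prod_j d\theta_j/2\pi$, the angles have density
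$$
\frac1{G_d}\prod_{j<l}|e^{\mathrm i\theta_j}-e^{\mathrm i\theta_l}|,\qquad G_d=\frac{\Gamma(1+d/2)}{\Gamma(3/2)^d}. \tag{11}
$$
In particular, each angle is uniformly distributed.

Second [16], for $|z|=1$ and $s>-1$,
$$
\mathbb E|\det(U-zI)|^s=Z_d(s):=\prod_{j=0}^{d-1}\frac{\Gamma(1+j/2)\,\Gamma(1+s+j/2)}{\Gamma(1+s/2+j/2)^2}. \tag{12}
$$

For $x_1,\dots,x_r\in[-1,1]$, define the random real symmetric matrix
$$
X_N(x_1,\dots,x_r):=O\operatorname{diag}(\cos\theta_1,\dots,\cos\theta_N,x_1,\dots,x_r)\,O^T,
$$
where the $\theta_j$ are the angles of $\mathrm{COE}(N)$ and $O$ is an independent Haar orthogonal matrix of order $N+r$.

**Theorem 4.1.** *Let $m,q,N$ be positive integers with $N\ge200mq$. Let $f(x)$ be the probability that a given adaptive randomized algorithm accepts after at most $m$ products with $X_N(x)$. Then there is a real polynomial $p$ of degree at most $2mq$ such that*
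$$
|f(x)-p(x)|\le2e^{-q/2}\qquad\text{for almost every }x\in[-1,1].
$$

For the proof, put $d=N+1$ and run the algorithm on the real part of $U\sim\mathrm{COE}(d)$ instead. Let $\alpha\in\{0,1\}$ indicate that it accepts. We first describe what it learns about $\det(U-zI)$, and then recover $f$ by a change of measure.

### 4.1. The characteristic polynomial after $m$ products

The next lemma is an adaptive relative of the factorization of characteristic polynomials of Haar matrices in [6]. The idea of using an ensemble whose unexplored part stays in the same family appears, for Wishart matrices, in [7].

**Lemma 4.1.** *There are a $\sigma$-field $\mathcal F$ that determines $\alpha$, and an $\mathcal F$-measurable polynomial $\Phi$ of degree at most $2m$, such that for every $z$ with $|z|=1$ we have $|\Phi(z)|\le4^m$ and*
$$
\mathbb E\big[\,|\det(U-zI)|^s\ \big|\ \mathcal F\,\big]=|\Phi(z)|^s\,Z_{d-2m}(s)\qquad(s>-1), \tag{13}
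$$
$$
\mathbb E|\Phi(z)|^s\le\exp(4ms^2/d)\qquad(|s|\le d/8). \tag{14}
$$

**Proof:** Write $U=QQ^T$. When the algorithm asks about a real vector $v$, reveal $\xi=Q^*v$ and then $Q\bar\xi=Uv$. The real part of the latter answers the query. These two vectors determine $Q$ on $\xi$ and $\bar\xi$, hence on the real vectors $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$.

At the end, $Q$ is known on the complex span of at most $2m$ real vectors. Reveal it on further real vectors until this space has dimension exactly $2m$. Let $\mathcal F$ be generated by everything revealed and by the algorithm's random choices.

A Haar unitary matrix, conditioned on one row or one column, is Haar distributed between the remaining orthogonal complements. Each vector revealed above is either already known or amounts, in bases determined by the past, to one row or column of the unexplored block. By induction, the unexplored block of $Q$ is Haar distributed given $\mathcal F$.

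Choose, as functions of the revealed data, a real orthogonal $[P\ P_\perp]$ such that $P$ spans the explored space, and a unitary $W=[W_1\ W_2]$ with $W_1=QP$. Then $QP_\perp=W_2Q_2$, with $Q_2$ Haar and independent of $\mathcal F$. Hence
$$
U=W\begin{bmatrix}I&0\\0&U_2\end{bmatrix}W^T,\qquad U_2:=Q_2Q_2^T\sim\mathrm{COE}(d-2m).
$$
Define $\Phi(z):=\det(I-zW_1^*\overline W_1)$. Since $W_1^*\overline W_1$ is a contraction of order $2m$, we have $|\Phi(z)|\le4^m$ on the unit circle.

Fix $z$ with $|z|=1$. The matrix $F:=zW^*\overline W$ is symmetric and unitary, and
$$
U-zI=W\begin{bmatrix}I-F_{11}&-F_{12}\\-F_{21}&U_2-F_{22}\end{bmatrix}W^T .
$$
If $F_{11}y=y$ with $y\ne0$, then $F_{21}y=0$ by unitarity, so $U-zI$ is singular. This has probability zero. Almost surely, therefore, we can take a Schur complement:
$$
|\det(U-zI)|=|\Phi(z)|\,|\det(U_2-\Theta)|,\qquad\Theta:=F_{22}+F_{21}(I-F_{11})^{-1}F_{12}.
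$$

The matrix $\Theta$ is symmetric and $\mathcal F$-measurable. It is also unitary. Indeed, for any $y$, the vector $x=(I-F_{11})^{-1}F_{12}y$ satisfies $F\binom xy=\binom x{\Theta y}$, so $\|\Theta y\|_2=\|y\|_2$. By the Takagi factorization, $\Theta=EE^T$ with $E$ unitary. Then
$$
|\det(U_2-\Theta)|=\big|\det\big((E^*Q_2)(E^*Q_2)^T-I\big)\big|,
$$
and $E^*Q_2$ is Haar given $\mathcal F$. This proves (13).

Taking expectations in (13) and using (12), we obtain for $s>-1$
$$
\mathbb E|\Phi(z)|^s=\prod_{j=d-2m}^{d-1}\frac{\Gamma(1+j/2)\,\Gamma(1+s+j/2)}{\Gamma(1+s/2+j/2)^2}. \tag{15}
$$
The right-hand side is analytic for $\operatorname{Re}s>-1-(d-2m)/2$. The left-hand side is the Laplace transform of a positive measure, and such a transform is singular at its abscissa of convergence [22, Ch. II, §5]. So (15) holds for all $s>-1-(d-2m)/2$.

For $|s|\le d/8$, every argument of $\Gamma$ in (15) is at least $1+d/8$, because $j\ge d/2$. In that range $(\log\Gamma)''(x)\le1/(x-1)\le8/d$. The logarithm of each of the $2m$ factors is a second difference of $\log\Gamma$ with step $s/2$, so it is at most $2s^2/d$. This proves (14). $\square$

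### 4.2. The likelihood of a hidden eigenvalue

**Lemma 4.2.** *There is a constant $\gamma\in(0,1]$ such that*
$$
f(\cos\theta)=\gamma\;\mathbb E\big[\alpha\,|\Phi(e^{\mathrm i\theta})|^{-1}\big]\qquad\text{for almost every }\theta .
$$

**Proof:** Let $\phi$ be a continuous probability density on the circle with respect to $d\theta/2\pi$. Draw $\theta$ from $\phi$, append $e^{\mathrm i\theta}$ to the eigenvalues of an independent $\mathrm{COE}(N)$ matrix, and conjugate by a Haar orthogonal matrix. The real part of the result is $X_N(\cos\theta)$. Symmetrizing over the position of the appended eigenvalue and using (11), we see that the result has density
$$
\psi(U)=\frac{G_d}{d\,G_{d-1}}\sum_{j=1}^d\frac{\phi(\theta_j)}{\prod_{l\ne j}|e^{\mathrm i\theta_j}-e^{\mathrm i\theta_l}|}
$$
with respect to $\mathrm{COE}(d)$. Here $\theta_1,\dots,\theta_d$ are the angles of $U$. Therefore
$$
\int f(\cos\theta)\,\phi(\theta)\,\frac{d\theta}{2\pi}=\mathbb E[\alpha\,\psi(U)]. \tag{16}
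$$

For $0<s<1$, (12) shows that
$$
\psi_s(U):=\frac1{Z_d(-s)}\int|\det(U-e^{\mathrm i\theta}I)|^{-s}\,\phi(\theta)\,\frac{d\theta}{2\pi}
$$
is also a probability density. We claim that $\psi_s\to\psi$ almost surely as $s\uparrow1$. The product (12) telescopes in this limit, giving
$$
\gamma_d:=\lim_{s\uparrow1}(1-s)Z_d(-s)=\frac{\Gamma((d+1)/2)}{\sqrt\pi\,\Gamma(d/2)}=\frac{d\,G_{d-1}}{\pi\,G_d}.
$$
The eigenvalues of $U$ are almost surely simple, and $(1-s)\int_{-\eta}^{\eta}|u|^{-s}du\to2$ for every $\eta>0$. Hence
$$
(1-s)\int|\det(U-e^{\mathrm i\theta}I)|^{-s}\phi(\theta)\,\frac{d\theta}{2\pi}\ \longrightarrow\ \frac1\pi\sum_{j=1}^d\frac{\phi(\theta_j)}{\prod_{l\ne j}|e^{\mathrm i\theta_j}-e^{\mathrm i\theta_l}|},
$$
which proves the claim. By Scheffé's lemma, $\psi_s\to\psi$ in $L^1$.

On the other hand, (13) gives
$$
\mathbb E[\alpha\,\psi_s(U)]=\frac{Z_{d-2m}(-s)}{Z_d(-s)}\int\mathbb E\big[\alpha\,|\Phi(e^{\mathrm i\theta})|^{-s}\big]\,\phi(\theta)\,\frac{d\theta}{2\pi}.
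$$
The prefactor tends to $\gamma:=\gamma_{d-2m}/\gamma_d$. This is at most $1$, since $\gamma_d$ increases with $d$ by the log-convexity of $\Gamma$. We may pass to the limit in the integral, because $|\Phi|^{-s}\le1+|\Phi|^{-1}$, which is integrable by (14). Comparing with (16) proves the lemma, as $\phi$ was arbitrary. $\square$

**Proof of Theorem 4.1:** Let $\tau$ be the Taylor polynomial of degree $q-1$ of $y^{-1/2}$ at $y=1$. Then
$$
|y^{-1/2}-\tau(y)|\le|y-1|^q\max\{1,y^{-1/2}\}\qquad(y>0).
$$
For $y\ge1$ this follows from the Lagrange remainder. For $y<1$ it holds because the coefficients of $y^{-1/2}$ in powers of $1-y$ are positive and decreasing.

Take $y=|\Phi(e^{\mathrm i\theta})|^2$ and $u=\frac12|\log y|$. Then $y^{-1/2}\le e^u$ and $|y-1|\le e^{2u}-1\le e^{4u-1}$. Thus
$$
\big|\,|\Phi|^{-1}-\tau(|\Phi|^2)\,\big|\le e^{-q}e^{5qu}\le e^{-q}\big(|\Phi|^{5q}+|\Phi|^{-5q}\big).
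$$
Since $d\ge200mq$, (14) bounds the expectation of the right-hand side by
$$
2e^{-q}\exp(100mq^2/d)\le2e^{-q/2}.
$$

By Lemma 4.2, $f(\cos\theta)$ is therefore within $2e^{-q/2}$ of
$$
\gamma\,\mathbb E\big[\alpha\,\tau(|\Phi(e^{\mathrm i\theta})|^2)\big]
$$
for almost every $\theta$. This is a real trigonometric polynomial of degree at most $2mq$. Its even part satisfies the same estimate and has the form $p(\cos\theta)$. $\square$

A standard hybrid argument now lets the same $N$ random eigenvalues hide many others.

**Corollary 4.1.** *Let $n>N\ge200mq$, and let $\mu_0,\mu_1$ be absolutely continuous probability measures on $[-1,1]$. Suppose that $|\int p\,d(\mu_1-\mu_0)|\le\omega$ for every real polynomial $p$ of degree at most $N$ with $|p|\le1$ on $[-1,1]$. Draw $x_1,\dots,x_{n-N}$ independently, either all from $\mu_0$ or all from $\mu_1$. For any algorithm using at most $m$ products with $X_N(x_1,\dots,x_{n-N})$, the two acceptance probabilities differ by at most $n(3\omega+4e^{-q/2})$.*

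**Proof:** Change the laws of the $x_j$ from $\mu_0$ to $\mu_1$ one at a time. For each $j$, the matrix is distributed as
$$
O\operatorname{diag}\big(X_N(x_j),\,(x_l)_{l\ne j}\big)\,O^T
$$
with an independent Haar orthogonal $O$. Regard $O$ and $(x_l)_{l\ne j}$ as random choices made by the algorithm. It then becomes an algorithm using at most $m$ products with $X_N(x_j)$.

Let $f$ and $p$ be as in Theorem 4.1 for this algorithm. Since $0\le f\le1$, we have $|p|\le3$ on $[-1,1]$. The $j$th change therefore alters the acceptance probability by $|\int f\,d(\mu_1-\mu_0)|\le3\omega+4e^{-q/2}$. Summing over $j$ completes the proof. $\square$

## 5. Matrices for which verification is expensive

It remains to find two measures that low-degree polynomials cannot distinguish, only one of which has mass to the right of the origin.

**Lemma 5.1.** *Let $L\ge1$ be an integer, and suppose that $0<2\delta\le t\le1$ and $9L^2\delta\le1$. There are absolutely continuous probability measures $\mu_0$ on $[-1,0]$ and $\mu_1$ on $[-1,t]$ such that $\mu_1([\delta,2\delta])\ge3/4$ and*
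$$
\Big|\int p\,d(\mu_1-\mu_0)\Big|\le e^{-L}
$$
*for every real polynomial $p$ of degree at most $\sqrt t/(72L\delta)$ with $|p|\le1$ on $[-1,t]$.*

**Proof:** Let $\xi_0,\dots,\xi_L$ be the extreme points of the Chebyshev polynomial of degree $L$ for the interval $[-8L^2\delta,0]$. Lagrange interpolation gives weights $w_j$ such that $p(2\delta)=\sum_jw_jp(\xi_j)$ whenever $\deg p\le L$. The weights alternate in sign, so
$$
\sum_jw_j=1,\qquad\sum_j|w_j|=T_L\Big(1+\frac1{2L^2}\Big)\le T_L\Big(\cosh\frac1L\Big)=\cosh1 .
$$

Let the first measure have mass $w_j$ at each $\xi_j$ with $w_j>0$. Let the second have mass $|w_j|$ at each $\xi_j$ with $w_j<0$, and mass $1$ at $2\delta$. They have the same moments up to order $L$, and their common total mass is at most $(1+\cosh1)/2<4/3$. Normalize them and convolve both with the uniform distribution on $[-\delta,0]$. The resulting measures $\mu_0,\mu_1$ still have the same moments up to order $L$. With $H:=9L^2\delta$, they are supported in $[-H,0]$ and $[-H,2\delta]$ respectively, and $\mu_1([\delta,2\delta])\ge3/4$.

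Now let $p$ be as in the statement, of degree $N$. For $\zeta\in\mathbb C$, write $\ell_t(\zeta)=\cos(u+\mathrm iv)$ with $u,v$ real. Bernstein's growth inequality states that $|p(\zeta)|\le e^{N|v|}$. With $y=\ell_t(0)$, we have $1-y^2=4t/(1+t)^2$ and
$$
\frac{4|\zeta|^2}{(1+t)^2}=|\cos(u+\mathrm iv)-y|^2=(\cos u-y\cosh v)^2+(1-y^2)\sinh^2v\ \ge\ \frac{4t\,v^2}{(1+t)^2}.
$$
Hence $|p(\zeta)|\le\exp(N|\zeta|/\sqrt t)$, which is at most $e^L$ on the circle $|\zeta|=8H$.

By Cauchy's estimates, $p$ differs on $[-H,H]$ from its Taylor polynomial of degree $L$ at the origin by at most $e^L\sum_{j>L}8^{-j}\le e^{-L}/7$. That Taylor polynomial has the same integral under both measures. $\square$

**Proof of Theorem 2.1(ii):** We use the inputs
$$
A=\begin{bmatrix}I_k&0\\0&D\end{bmatrix},\qquad\widehat V=\begin{bmatrix}I_k\\0\end{bmatrix},\qquad\|D\|_2\le1.
$$
For these, $\widehat\Lambda=I_k$, $R=0$ and $\mathrm{err}=\|D_+\|_F$. At least one product is needed to distinguish $D=0$ from $D=I$. By decreasing $c$, we may therefore assume that $n$ exceeds any given absolute constant. Replacing $n$ by $n-k\ge n/2$ reduces $M$ by at most a factor $2$, so we may also assume that $k=0$.

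Put $\kappa=\min\{K,\sqrt n\}$, so that $M_*=\epsilon^{-1/2}n^{5/12}\kappa^{-1/3}$. Choose
$$
L=\lceil4\log n\rceil,\qquad\delta=\frac{2\epsilon}{\sqrt n},\qquad t=\frac{4\epsilon}{n^{1/6}\kappa^{2/3}},\qquad N=\Big\lfloor\min\Big\{\frac n2,\frac{M_*}{72L}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\frac N{200L}\Big\rfloor .
$$
Then $2\delta\le t$ and $\sqrt t/\delta=M_*\ge n^{1/4}$. For large $n$, uniformly in $\epsilon$ and $K$, we also have $t\le1$, $9L^2\delta\le1$, $m\ge1$ and $m\ge cM/\log^2n$.

Take $\mu_0,\mu_1$ from Lemma 5.1. For $i=0,1$, draw $x_1,\dots,x_{n-N}$ independently from $\mu_i$ and set
$$
D^{(i)}:=\ell_t^{-1}\Big(X_N\big(\ell_t(x_1),\dots,\ell_t(x_{n-N})\big)\Big).
$$
The eigenvalues of $D^{(i)}$ are the $x_j$ and the $N$ numbers $\ell_t^{-1}(\cos\theta_j)$, all of which lie in $[-1,t]$. As $\ell_t$ is affine, a product with $D^{(i)}$ is equivalent to a product with $X_N$. Apply Corollary 4.1 with $q=L$ and $\omega=e^{-L}$. For any algorithm of cost at most $m$, the probabilities of accepting $D^{(0)}$ and $D^{(1)}$ differ by at most
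$$
n\big(3e^{-L}+4e^{-L/2}\big)\le7/n. \tag{17}
$$

We next show that $D^{(1)}$ usually has to be rejected. Each of the $n-N\ge n/2$ numbers $x_j$ is at least $\delta$ with probability at least $3/4$. By Chebyshev's inequality, at least $n/4$ of them are, with probability $1-O(1/n)$. In that case
$$
\|\Pi_+(D^{(1)})\|_F^2\ge n\delta^2/4=\epsilon^2 .
$$

In contrast, $D^{(0)}$ usually has to be accepted. None of its $x_j$ is positive. For $\theta_j\in(-\pi,\pi]$, the eigenvalue $\ell_t^{-1}(\cos\theta_j)$ is positive exactly when $|\theta_j|<2\arctan\sqrt t$, which has probability at most $\sqrt t$. The expected number of positive eigenvalues is therefore at most
$$
N\sqrt t\le\frac t{72L\delta}=\frac1{36L}\Big(\frac{\sqrt n}\kappa\Big)^{2/3}.
$$
If $K\ge\sqrt n$, it follows that $D^{(0)}\preceq0$ with probability at least $1-1/(36L)$. If $K<\sqrt n$, then $\kappa=K$ and
$$
\mathbb E\|\Pi_+(D^{(0)})\|_F^2\le t^2\cdot N\sqrt t\le\frac{4}{9L}\cdot\frac{\epsilon^2}{K^2}.
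$$
In both cases, $\|\Pi_+(D^{(0)})\|_F\le\epsilon/K$ with probability at least $1-1/L$.

A verifier must thus accept $D^{(0)}$ with probability at least $\frac23-\frac1L$, and $D^{(1)}$ with probability at most $\frac13+O(1/n)$. For large $n$ this is incompatible with (17), so its cost exceeds $m$. $\square$

We close with two limitations. We have not removed the factor $\log^2n$ between the two parts of Theorem 2.1. Also, the lower bound concerns access through products alone, and the matrices that must be rejected have a constant fraction of their eigenvalues just above zero. It does not apply when a factorization of $A$ is available, or when the number of positive eigenvalues is known in advance to be small.
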